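# Two-Sided Weight Splitting and the Douglas–Rachford Iteration for a Pair of Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract:** The approximate-weight-splitting algorithm of Shigeno and Iwata keeps bases $B_1$ and $B_2$ of two matroids and corrects only the elements of $B_1\setminus B_2$. We ask what happens when the elements of $B_2\setminus B_1$ are corrected as well. For zero weights, correcting all of them at once is the Douglas–Rachford iteration on the two finite, nonconvex sets of bases. Suppose that the matroids have $n$ elements, rank $r$ and a common base, and that ties are broken in a fixed order. Take any relaxation parameter $\lambda\in(0,2]$ and any starting point, and let $R$ be the spread of its coordinates. We prove that a common base is found in $\mathrm O(n^2(r+R/\lambda)^2)$ expected iterations if each coordinate is updated with probability $1/2$. It is found in $\mathrm O(n(r+R/\lambda))$ iterations if one coordinate of $B_2\setminus B_1$ is left out of each update. The unmodified iteration terminates if the common base is unique, and it can cycle from an open set of starting points if there are two. For integer weights bounded by $W$, the randomized algorithm with $\lambda=2$ and cost scaling finds a minimum common base in $\mathrm O(n^2r\log(2rW))$ expected iterations.

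**Keywords:** matroid intersection, auction algorithm, Douglas–Rachford iteration, cost scaling

## 1 Introduction

Let $M_1$ and $M_2$ be matroids of rank $r$ on a set $E$ of $n$ elements, and suppose that they have a common base. The *minimum common base problem* asks for a common base of least weight with respect to a vector $w$. A. Frank [14] solved it by splitting $w$ between the two matroids. M. Shigeno and S. Iwata [19] showed that an approximate splitting leads to a simple auction-type algorithm; see also S. Fujishige and X. Zhang [15]. Their algorithm keeps a minimum base $B_i$ of each $M_i$ and repeatedly makes an element of $B_1\setminus B_2$ more expensive for $M_1$.

An element of $B_2\setminus B_1$ is just as much a disagreement between the two bases, but it is never selected. The termination proof in [19] rests on this asymmetry, because it needs those elements to have price zero. In this paper we ask whether the algorithm still works when both kinds of disagreement are corrected.

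The question turns out to concern a well-known heuristic. Let $P_i$ be a nearest-point map onto the finite set of incidence vectors of the bases of $M_i$. If $w=0$ and all disagreements are corrected at once, the algorithm becomes

$$z\ \leftarrow\ z+\lambda\bigl(P_2(2P_1z-z)-P_1z\bigr).\tag{1.1}$$

This is the *Douglas–Rachford iteration* [18] with relaxation parameter $\lambda\in(0,2]$. The classical choice is $\lambda=1$, and $\lambda=2$ is the Peaceman–Rachford iteration. It is often applied with success to discrete constraint sets [12], where the convex theory gives no guarantee.

Our answer is as follows. Break ties in a fixed order, start from any $z_0\in\mathbf R^E$, and put $R=\max z_0-\min z_0$ and $h=R/\lambda+2r+1$.

- If each coordinate in (1.1) is updated independently with probability $1/2$, a common base is found within $n^2h^2/2$ iterations in expectation. For $\lambda=2$ the bound improves to $n^2h/2$.
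- If each iteration updates all coordinates except one that would increase, a common base is found within $nh$ iterations.
- The unmodified iteration finds the common base within $4nrh$ iterations if it is unique. With two common bases it can cycle from an open set of starting points, for every $\lambda$.
- For $\lambda=2$, the randomized iteration has $\mathrm E\,|B_1\setminus B_2|\le 2\sqrt{nr(R+2)}\;t^{-1/4}$ after $t$ iterations.

We prove these results in a weighted form, and cost scaling then solves the minimum common base problem for integer weights.

Global convergence of (1.1) for nonconvex sets is known in special configurations, such as a sphere and a line [6] or a finite set and a half-space [1]. Cycling is studied in [4, 5]. Other results give local convergence [5], stationary cluster points for a damped variant [17], or finite termination under an assumption of convergence [20]. Random coordinate updates are understood in the convex case [9]. We know of no earlier global convergence theorem, with or without randomization, for a comparable class of problems in which both sets are discrete.

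For the assignment problem, D. P. Bertsekas, D. A. Castañon and H. Tsaknakis [7] combine forward and reverse auctions, and ensure termination by changing direction only after progress has been made. S. Assadi, S. Khanna, Y. Li and R. Vohra [2] analyze a randomized double auction for assignment markets, and the idea of viewing the total price as a random walk appears there. The recent matroid auctions of J. Blikstad and T.-W. Tu [8] and of C.-C. Huang and Y. Kobayashi [16] are one-sided. The latter paper relates its auction to stable matchings, for which order-preserving maps are a standard tool [13].

The main new point here is that, for every $\lambda\in(0,2]$, each coordinate change in (1.1) agrees with a single order-preserving map on a lattice. The fixed points of this map confine the iterates, whichever coordinates are updated.

Section 2 fixes the notation. Section 3 presents the two-sided algorithm and studies its termination. Section 4 gives better bounds for the largest step size, and Section 5 adds cost scaling.

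## 2 Preliminaries

We write $\chi_F$ for the incidence vector of $F\subseteq E$. For $x\in\mathbf R^E$, put $x(F)=\sum_{e\in F}x(e)$, $\|x\|=\sum_e|x(e)|$ and $\operatorname{osc}x=\max x-\min x$. Inequalities between vectors, the maximum $x\vee y$ and the positive part $x^+$ are taken componentwise.

For $i=1,2$, fix a linear order on $E$. Given $c\in\mathbf R^E$, scan the elements by increasing $c$, breaking ties in that order. Let $G_i(c)$ be the set of elements that are not spanned in $M_i$ by the elements scanned before them. This is the greedy algorithm, and $G_i(c)$ is a $c$-minimum base of $M_i$.

**Lemma 1.** *If $e\in G_i(c)$ and the vector $c'-c$ attains its minimum at $e$, then $e\in G_i(c')$.*

**Proof.** We have $c(f)-c(e)\le c'(f)-c'(e)$ for every $f$. Hence every element scanned before $e$ under $c'$ is also scanned before $e$ under $c$. ∎

The next fact is due to M. G. Crandall and L. Tartar [11].

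**Lemma 2.** *Suppose that $T:\mathbf Z^E\to\mathbf Z^E$ preserves the order and the sum of the components. Then $(Tp-Tq)^+(E)\le(p-q)^+(E)$ for all $p,q$. In particular, $\|Tp-Tq\|\le\|p-q\|$.*

**Proof.** We have $(Tp-Tq)^+\le T(p\vee q)-Tq$, and the components of the right-hand side sum to $(p\vee q-q)(E)=(p-q)^+(E)$. For the second claim, exchange $p$ and $q$ and add. ∎

We also use the following standard drift bound. Suppose that a nonnegative quantity starts at $\Phi_0$ and that, conditionally on the past, each iteration decreases it by at least $c>0$ in expectation. Then the expected number of iterations is at most $\Phi_0/c$.

Except in Remark 1, we assume that $M_1$ and $M_2$ have a common base and that $r\ge1$. A minimum common base is denoted by $B_{\rm opt}$. Weights may be real until Section 5.

## 3 The Two-Sided Algorithm

The algorithm starts from a splitting $w=u+v$. An integer vector $p$ records how many steps of size $\delta$ have been moved from $v$ to $u$. In addition, $M_2$ receives a discount $\varepsilon\ge\delta$ on the elements chosen by $M_1$.

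**Algorithm** *two-sided-splitting*
*input*: $M_1$, $M_2$, vectors $u,v$ with $u+v=w$, and constants $0<\delta\le\varepsilon$

1: $p:=0$;
2: $B_1\leftarrow G_1(u+\delta p)$;
3: $B_2\leftarrow G_2(v-\delta p-\varepsilon\chi_{B_1})$;
4: **if** $B_1=B_2$ **then** output $B:=B_1$ and $p$, and stop;
5: select a subset $S\subseteq B_1\triangle B_2$;
6: $p:=p+\chi_{S\cap B_1}-\chi_{S\cap B_2}$; **go to** line 2.

An *iteration* is an execution of lines 5 and 6. If $\delta=\varepsilon$ and $S$ is one element of $B_1\setminus B_2$, this is the algorithm of [19], apart from tie-breaking and small differences in when the discount is granted. We study four two-sided rules for line 5.

- **All:** $S=B_1\triangle B_2$.
- **Skip:** $S$ is $B_1\triangle B_2$ with one arbitrary element of $B_2\setminus B_1$ removed.
- **Single:** $S$ consists of one uniformly random element of $B_1\triangle B_2$.
- **Coin:** each element of $B_1\triangle B_2$ belongs to $S$ independently with probability $1/2$.

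All bases have $r$ elements, so $P_iz=\chi_{G_i(-z)}$ is an incidence vector of a base of $M_i$ at least Euclidean distance from $z$. Substitution gives the following.

**Observation 3.** *Let $u=-z_0$, $v=z_0$, $\varepsilon=2$, $\delta=\lambda$ and $z=z_0-\lambda p$. Then $\chi_{B_1}=P_1z$ and $\chi_{B_2}=P_2(2P_1z-z)$, and line 6 performs (1.1) on the coordinates in $S$.*

A tie can occur here only if two coordinates of $z_0$ differ by a member of $\lambda\mathbf Z+2\mathbf Z$. Thus the tie-breaking convention is irrelevant for almost every $z_0$.

We first bound the error of the output.

**Lemma 4.** *If the algorithm outputs $B$, then $w(B)\le w(B_{\rm opt})+\varepsilon r$.*

**Proof.** Lines 2 and 3 give $(u+\delta p)(B)\le(u+\delta p)(B_{\rm opt})$ and $(v-\delta p)(B)-\varepsilon r\le(v-\delta p)(B_{\rm opt})$. Add the two inequalities. ∎

To study termination, define maps on $\mathbf Z^E$ by

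$$T_1p=p+\chi_{G_1(u+\delta p)},\qquad T_2p=p-\chi_{G_2(v-\delta p)},\qquad T=T_2T_1 .$$

Explicitly,

$$Tp=p+\chi_A-\chi_{A'},\qquad A=G_1(u+\delta p),\quad A'=G_2(v-\delta p-\delta\chi_A).\tag{3.1}$$

Note that $T$ uses the discount $\delta$ and does not depend on $\varepsilon$. We put $\kappa(p)=|A\setminus A'|=\|Tp-p\|/2$.

**Lemma 5.** *The map $T$ preserves the order and the sum of the components. Moreover, $T(p+j\chi_E)=Tp+j\chi_E$ for every integer $j$.*

**Proof.** Only the order needs a proof. Let $p\le q$ and $e\in E$. If $p(e)<q(e)$, then $p(e)+1\le q(e)$, which gives $(T_ip)(e)\le(T_iq)(e)$ for $i=1,2$. If $p(e)=q(e)$, Lemma 1 gives

$$e\in G_1(u+\delta p)\Rightarrow e\in G_1(u+\delta q),\qquad e\in G_2(v-\delta q)\Rightarrow e\in G_2(v-\delta p),$$

and the same inequalities follow. Thus $T_1$ and $T_2$ both preserve the order. ∎

The next lemma lets us use $T$ even when $\delta<\varepsilon$.

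**Lemma 6.** *In line 6, every component $p(e)$ with $e\in S$ is replaced by $(Tp)(e)$.*

**Proof.** In (3.1) we have $A=B_1$. Put $c=v-\delta p-\delta\chi_{B_1}$ and $c'=c-(\varepsilon-\delta)\chi_{B_1}$, so that $A'=G_2(c)$ and $B_2=G_2(c')$.

If $e\in B_1\setminus B_2$, then $c'-c$ attains its minimum at $e$. Lemma 1 shows that $e\notin A'$, and so $(Tp)(e)=p(e)+1$.

If $e\in B_2\setminus B_1$, then $c-c'$ attains its minimum at $e$. Lemma 1 shows that $e\in A'$, and so $(Tp)(e)=p(e)-1$. ∎

We now construct fixed points of $T$. Define

$$\Gamma=w(B_{\rm opt})-u(G_1(u))-v(G_2(v))\ge0,\qquad K=\Gamma/\delta+r .$$

The following proof is the one-sided argument of [19, Lemma 7], with a cap on the prices as in [8].

**Lemma 7.** *For every integer $L\ge0$ there is $q\in\mathbf Z^E$ with $0\le q\le L\chi_E$ and $\kappa(q)\le K/(L+1)$. In particular, $T$ has a fixed point with $0\le q\le K\chi_E$.*

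**Proof.** Start from $q=0$. As long as some $e$ has $(Tq)(e)>q(e)$ and $q(e)<L$, increase $q(e)$ by one. The inequality $q\le Tq\vee0$ is preserved, since the new vector $q'$ satisfies $q'\le Tq\vee0\le Tq'\vee0$.

Let $A,A'$ be the bases in (3.1) for the final $q$. Then $q=L$ on $A\setminus A'$ and $q=0$ on $A'\setminus A$. By minimality,

$$\begin{aligned}u(A)+\delta q(A)&\le u(B_{\rm opt})+\delta q(B_{\rm opt}),\\ v(A')-\delta q(A')-\delta|A\cap A'|&\le v(B_{\rm opt})-\delta q(B_{\rm opt}).\end{aligned}\tag{3.2}$$

Adding these gives $\delta L\kappa(q)\le\Gamma+\delta(r-\kappa(q))$, which is the first claim. For $L=\lfloor K\rfloor$ we obtain $\kappa(q)<1$, and hence $Tq=q$. ∎

Let $H$ be the least value of $\operatorname{osc}q$ over the fixed points $q$ of $T$. By Lemma 7,

$$H\le K.\tag{3.3}$$

**Lemma 8.** *There are vectors $\underline q\le0\le\overline q$ with $\overline q-\underline q=H\chi_E$ such that $\underline q\le p\le\overline q$ throughout the algorithm, however the sets $S$ are selected.*

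**Proof.** Take a fixed point $q$ with $\operatorname{osc}q=H$. Put $\underline q=q-(\max q)\chi_E$ and $\overline q=q-(\min q)\chi_E$. By Lemma 5, both are fixed points, and $\underline q\le p\le\overline q$ implies $\underline q\le Tp\le\overline q$. By Lemma 6, each component of the next vector is the corresponding component of $p$ or of $Tp$. The claim follows by induction. ∎

Thus the algorithm can continue only while the numbers of upward and downward steps stay close to each other.

**Theorem 9.** *For all $0<\delta\le\varepsilon$, the number of iterations is at most*

1. *$nH$ under the rule Skip;*
2. *$n^2H^2/4$ in expectation under Single, and $n^2H^2/2$ in expectation under Coin;*
3. *$4nrH$ under All, provided that the common base is unique.*

**Proof.** Put $k=|B_1\setminus B_2|=|B_2\setminus B_1|$, which is positive in every iteration.

(1) Each iteration increases $p(E)$ by $k-(k-1)=1$, and $p(E)\le\overline q(E)\le nH$.

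(2) By Lemma 8, the quantity

$$\Phi=\bigl(\overline q(E)-p(E)\bigr)\bigl(p(E)-\underline q(E)\bigr)$$

lies between $0$ and $n^2H^2/4$. The change $X$ of $p(E)$ in an iteration has conditional mean zero, so $\Phi$ decreases in expectation by $\mathrm E X^2$. This equals $1$ under Single and $k/2\ge1/2$ under Coin. Apply the drift bound.

(3) Let $B$ be the unique common base. Apply Lemma 7 to the auxiliary data $u=\chi_B$, $v=2\chi_B$ and $\delta=1$, for which $K\le4r$. We obtain a fixed point $c$ of the auxiliary map with $0\le c\le4r\chi_E$. Its two bases in (3.1) coincide, so both equal $B$. Hence $B$ is a $(\chi_B+c)$-minimum base of $M_1$ and a $(\chi_B-c)$-minimum base of $M_2$. For arbitrary bases $B_1$ of $M_1$ and $B_2$ of $M_2$, this says that

$$c(B_1)-c(B)\ge|B\setminus B_1|,\qquad c(B)-c(B_2)\ge|B\setminus B_2|.$$

Therefore $c(B_1)-c(B_2)\ge1$ whenever $B_1\ne B_2$.

In the run on the original data, each iteration thus increases $\langle c,p\rangle$ by at least one. By Lemma 8, $\langle c,p\rangle\le\langle c,\overline q\rangle\le4nrH$. ∎

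**Corollary 10.** *For the iteration (1.1) with any $z_0$ and any $\lambda\in(0,2]$, the bounds of Theorem 9 hold with $H\le\operatorname{osc}z_0/\lambda+2r+1$.*

**Proof.** Use Observation 3. Let $p_0=-\lfloor u/\delta\rfloor$, rounded componentwise, and consider the splitting $u'=u+\delta p_0$, $v'=-u'$ of $w=0$. The components of $u'$ lie in $[0,\delta)$, so this splitting has $\Gamma\le\delta r$ and $K\le2r$. Its map is $q\mapsto T(p_0+q)-p_0$. By Lemma 7, $T$ has a fixed point $p_0+q$ with $0\le q\le2r\chi_E$. Finally, $\operatorname{osc}p_0\le\operatorname{osc}z_0/\lambda+1$. ∎

The next example shows that uniqueness cannot be dropped from Theorem 9(3), and that the factor $n^2$ in Theorem 9(2) is necessary.

**Proposition 11.** *Let $r\ge2$, $0<\delta\le\varepsilon$ and $w=0$. There are two partition matroids of rank $r$ on $2r$ elements with exactly two common bases, and a nonempty open set of vectors $u$, with the following properties for $v=-u$. We have $H=1$, the rule All never terminates, and the rule Single takes exactly $\lfloor r^2/4\rfloor$ iterations in expectation.*

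**Proof.** Let $E=\{x_i,y_i\mid i\in\mathbf Z/r\mathbf Z\}$. A base of $M_1$ takes one element from each pair $\{x_i,y_i\}$, and a base of $M_2$ takes one from each pair $\{y_i,x_{i+1}\}$. The common bases are the set of all $x_i$ and the set of all $y_i$.

Choose $\sigma\in\{0,1\}^r$ with $j=\lfloor r/2\rfloor$ ones. Put $u(x_i)=\delta\sigma_i$ and $u(y_i)=\delta/2$, and write $s_i=\sigma_i+p(x_i)$. Suppose that $s\in\{0,1\}^r$ and all $p(y_i)=0$, as is the case initially.

Then $y_i\in B_1$ exactly when $s_i=1$. The base $B_2$ maximizes $u+\delta p+\varepsilon\chi_{B_1}$. This vector has the value $\delta/2+\varepsilon s_i$ at $y_i$, and the value $\delta$ or $\varepsilon$ at $x_{i+1}$. Hence $y_i\in B_2$ exactly when $s_i=1$. It follows that no $y_i$ lies in $B_1\triangle B_2$, and that

$$\chi_{B_1}(x_{i+1})-\chi_{B_2}(x_{i+1})=s_i-s_{i+1}.$$

Selecting $x_{i+1}$ therefore replaces $s_{i+1}$ by $s_i$. Our supposition is preserved, and the algorithm stops exactly when $s$ is constant.

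Under All, the nonconstant vector $s$ rotates forever. Under Single, $\sum_i s_i$ is a simple random walk started at $j$ and stopped at $0$ or $r$. Its expected duration is $j(r-j)=\lfloor r^2/4\rfloor$.

The case $\varepsilon=\delta$ describes $T$. It shows that the vector $p$ with $s=0$ is a fixed point and that $p=0$ is not, so $H=1$. All comparisons above hold with a margin of at least $\delta/2$. They are therefore unaffected if each component of $u$ changes by less than $\delta/4$. ∎

Such failures can be typical. Take the direct sum of $m$ copies of this example with $r=2$, fix $\lambda$, and let $z_0$ have independent standard normal coordinates. The copies evolve independently, so the unmodified iteration (1.1) terminates with probability exponentially small in $m$.

## 4 Improved Bounds for the Largest Step Size

Throughout this section $\delta=\varepsilon$. This is the step size of [19], and it corresponds to $\lambda=2$. Now $Tp-p=\chi_{B_1}-\chi_{B_2}$, so Lemma 2 applies directly to the two bases.

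**Theorem 12.** *If $\delta=\varepsilon$, the expected number of iterations is at most $n^2H/4$ under Single and at most $n^2H/2$ under Coin.*

**Proof.** Take a fixed point $q$ with $\operatorname{osc}q=H$, and put $d=p-q$. For $j\in\mathbf Z$ let $N_j=|\{e\mid d(e)>j\}|$, and define

$$\Psi=\sum_{j}N_j(n-N_j)\ge0 .$$

Initially $H$ terms are nonzero, so $\Psi\le n^2H/4$.

Consider one iteration. Put

$$U_j=\{e\in B_1\setminus B_2\mid d(e)=j\},\qquad D_j=\{e\in B_2\setminus B_1\mid d(e)=j+1\},$$

and $\mu_j=|U_j|-|D_j|$. Lemma 2, applied to $p$ and the fixed point $q+j\chi_E$, gives

$$\sum_{i\ge j}\mu_i=(Tp-q-j\chi_E)^+(E)-(p-q-j\chi_E)^+(E)\le0 .$$

These tail sums vanish for large $|j|$, because $\sum_i\mu_i=0$. The sequence $g_j=n-2N_j$ is nondecreasing. Summation by parts therefore yields

$$\sum_jg_j\mu_j=\sum_j(g_j-g_{j-1})\sum_{i\ge j}\mu_i\le0.\tag{4.1}$$

The iteration changes $N_j$ by $X_j=|S\cap U_j|-|S\cap D_j|$, and so it changes $\Psi$ by $\sum_j(g_jX_j-X_j^2)$. Under either rule, all elements of $B_1\triangle B_2$ are selected with the same probability. Hence (4.1) shows that $\mathrm E\sum_jg_jX_j\le0$.

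Under Single, $\sum_jX_j^2=1$. Under Coin,

$$\mathrm E\sum_jX_j^2\ge\sum_j\operatorname{Var}X_j=|B_1\triangle B_2|/4\ge1/2 .$$

The drift bound completes the proof. ∎

We next bound the disagreement before termination. Let $p_t$ be the vector after $t$ iterations under Coin, kept constant once the algorithm has stopped.

The following lemma is a random-coordinate analogue of the bound of J.-B. Baillon and R. E. Bruck [3] for averaged iterations of nonexpansive maps. We follow the random-walk method of R. Cominetti, J. A. Soto and J. Vaisman [10]. The additional difficulty is that later iterates depend on earlier coins. Preservation of the order shows that this dependence works in our favor.

**Lemma 13.** *If $\delta=\varepsilon$, then for every $q\in\mathbf Z^E$ and every $t\ge1$,*

$$\mathrm E\,\kappa(p_t)\le\kappa(q)+2\|q\|/\sqrt t .$$

**Proof.** We may toss a coin for every element in every iteration, and let $p_j(e)$ be $(Tp_{j-1})(e)$ on heads and $p_{j-1}(e)$ on tails. For fixed coins, the map $p_{j-1}\mapsto p_j$ preserves the order. For $0\le i\le j$ define

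$$\alpha(i,j)=\mathrm E\|p_i-p_j\|,\qquad\beta(i,j)=\mathrm E\|p_i-Tp_j\| .$$

Averaging over the coins of iteration $j$ gives

$$\alpha(i,j)=\tfrac12\alpha(i,j-1)+\tfrac12\beta(i,j-1)\qquad(i<j).\tag{4.2}$$

We claim that also

$$\beta(i,j)\le\tfrac12\beta(i-1,j)+\tfrac12\alpha(i-1,j)\qquad(1\le i\le j).\tag{4.3}$$

Fix $e$, and condition on all coins except the coin $\xi\in\{0,1\}$ of $e$ in iteration $i$. Then $p_i(e)=a_\xi$, where $a_0=p_{i-1}(e)$ and $a_1=(Tp_{i-1})(e)$. Write $b_\xi$ for the resulting value of $(Tp_j)(e)$. The two possible vectors $p_i$ differ at most at $e$, so preservation of the order gives $(a_1-a_0)(b_1-b_0)\ge0$. Consequently

$$|a_0-b_0|+|a_1-b_1|\le|a_0-b_1|+|a_1-b_0| .$$

This is equivalent to

$$\mathrm E_\xi|a_\xi-b_\xi|\le\tfrac12\mathrm E_\xi|a_0-b_\xi|+\tfrac12\mathrm E_\xi|a_1-b_\xi| .$$

Remove the conditioning and sum over $e$. We obtain $\beta(i,j)\le\frac12\beta(i-1,j)+\frac12\mathrm E\|Tp_{i-1}-Tp_j\|$, and Lemma 2 gives (4.3).

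We next bound the boundary values. By Lemma 2, $\|Tp_j-q\|\le\|p_j-q\|+2\kappa(q)$. Hence $\mathrm E\|p_{j+1}-q\|\le\mathrm E\|p_j-q\|+\kappa(q)$. Since $p_0=0$, it follows that

$$\beta(0,j)\le\|q\|+\mathrm E\|Tp_j-q\|\le2\|q\|+(j+2)\kappa(q).\tag{4.4}$$

Now start from the term $\beta(t,t)$. Repeatedly replace the current term by one of the two terms on the right of (4.2) or (4.3), chosen by an independent fair coin. Stop on reaching a term $\alpha(i,i)$, whose value is zero, or a term $\beta(0,j)$. This takes at most $2t$ steps, and $\beta(t,t)$ is at most the expected value of the final term.

Give $\alpha(i,j)$ the index $j-i$, and give $\beta(i,j)$ the index $j-i+2$. The index performs a simple random walk started at $2$, so its final value has mean $2$. To stop at a term $\beta(0,j)$, the walk must avoid $0$ during its first $t$ steps. By the reflection principle, this has probability at most $2\binom{t}{\lfloor t/2\rfloor}2^{-t}\le2/\sqrt t$. Thus (4.4) gives

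$$2\,\mathrm E\,\kappa(p_t)=\beta(t,t)\le4\|q\|/\sqrt t+2\kappa(q).\qquad∎$$

**Theorem 14.** *If $\delta=\varepsilon$, then after $t\ge1$ iterations under Coin,*

$$\mathrm E\,|B_1\setminus B_2|\le\sqrt{8nK}\;t^{-1/4}.$$

**Proof.** Lemmas 7 and 13 give the bound $K/(L+1)+2nL/\sqrt t$ for every integer $L\ge0$. Take $L=\bigl\lfloor(K\sqrt t/(2n))^{1/2}\bigr\rfloor$. ∎

For (1.1) with $\lambda=2$ and $R=\operatorname{osc}z_0$, we have $\Gamma\le rR$ and $K\le r(R+2)/2$. This gives the rate stated in Section 1. In particular, suppose that $n/r$ and $R$ are bounded. Then the common independent set $B_1\cap B_2$ has expected size at least $(1-\eta)r$ after $\mathrm O(\eta^{-4})$ iterations, whatever the size of the matroids.

**Remark 1.** Lemma 13 does not use the existence of a common base. Suppose only that both matroids have rank $r$, and let $B_1^*,B_2^*$ be bases minimizing $k^*=|B_1^*\setminus B_2^*|$. Replace $w(B_{\rm opt})$ by $u(B_1^*)+v(B_2^*)$ in the definition of $\Gamma$, and use $B_1^*$ and $B_2^*$ in the two lines of (3.2). The extra term $\delta(q(B_1^*)-q(B_2^*))$ is at most $\delta Lk^*$, so $\kappa(q)\le k^*+K/(L+1)$. Theorem 14 then holds with $k^*$ added on the right. By Markov's inequality, after any $t\ge(32nK)^2$ iterations, $(B_1,B_2)$ is a nearest pair of bases with probability at least $1/2$.

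## 5 Scaling Approach

Let $w$ be integral, with $|w(e)|\le W$ for all $e$ and $W\ge1$. Lemma 4 guarantees an optimal output when $\varepsilon<1/r$, but a direct run with such an $\varepsilon$ has only a pseudo-polynomial bound. The scaling scheme of [19] removes this difficulty for the two-sided algorithm as well.

**Algorithm** *two-sided-scaling*
*input*: $M_1$, $M_2$, $w$, and a constant $\lambda\in(0,2]$

1: $u:=w$, $v:=0$, $\varepsilon:=2W$;
2: **repeat**
3: &emsp;$\varepsilon:=\varepsilon/2$, $\delta:=\lambda\varepsilon/2$;
4: &emsp;run *two-sided-splitting* on $(u,v,\delta,\varepsilon)$ to obtain $B$ and $p$;
5: &emsp;$u:=u+\delta p$, $v:=v-\delta p$
6: **until** $\varepsilon<1/r$;
7: output $B$.

**Lemma 15.** *Every call in line 4 has $H\le K\le6r/\lambda$.*

**Proof.** We show that $\Gamma\le2\varepsilon r$. In the first call, $\Gamma\le2rW$ and $\varepsilon=W$.

In a later call, let $B$ be the preceding output, which was obtained with the discount $2\varepsilon$. For the current $u$ and $v$, it is a $u$-minimum base of $M_1$, and it satisfies $v(B)-2\varepsilon r\le v(G_2(v))$. Hence

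$$\Gamma\le w(B)-u(B)-v(G_2(v))\le2\varepsilon r.$$

It follows that $K\le4r/\lambda+r\le6r/\lambda$, and (3.3) applies. ∎

There are $\lfloor\log_2(rW)\rfloor+2$ calls, and the last output is optimal by Lemma 4. Combining Lemma 15 with Theorems 9 and 12, we arrive at the following.

**Theorem 16.** *For integral weights and fixed $\lambda\in(0,2]$, the scaling algorithm finds a minimum common base in $\mathrm O(nr\log(2rW))$ iterations under Skip, and in $\mathrm O(n^2r^2\log(2rW))$ expected iterations under Single or Coin. For $\lambda=2$ the latter bound improves to $\mathrm O(n^2r\log(2rW))$. Each iteration requires one greedy computation in each matroid.*

## 6 Concluding Remarks

Approximate weight splitting does not need a preferred side. The prices stay in a bounded box under every selection rule, so a run can be infinite only if its upward and downward steps remain balanced. The unmodified Douglas–Rachford iteration keeps them exactly balanced, and it can cycle. Random updates, or one omitted coordinate per iteration, break the balance and force termination. These results are convergence guarantees for this iteration, and they do not improve the best running times for matroid intersection.

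Two quantitative questions remain. For $n=2r$ and $H=\mathrm O(r)$, we have shown only that the worst expected number of iterations under Single lies between $\Omega(n^2)$ and $\mathrm O(n^3)$ when $\lambda=2$, and between $\Omega(n^2)$ and $\mathrm O(n^4)$ when $\lambda<2$. We also do not know whether a rate like that of Theorem 14 holds for $\lambda<2$.
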